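\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{From Monotonicity to a Convergence Rate:\\
The Multiplicative Algorithm on Arbitrary Design Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

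\begin{document}
\maketitle

\begin{abstract}
The multiplicative algorithm (MA) for optimal experimental design is monotonic
for a class of criteria identified by Yu, which contains the D- and A-criteria.
The convergence theory for this class assumes a finite design space and gives
no rate. We prove a non-asymptotic last-iterate bound, valid on any design
space, for the smooth and strictly curved criteria in the class. On $n$ design
points the objective gap after $k$ iterations is at most $C\ln(n)/k$, where $C$
depends on the data only through the number of parameters and a condition
number. This order is sharp in $n$ and $k$. On continuous design regions MA
converges to the optimum, at rate $O(\ln(k)/k)$ for Lipschitz models, which in
particular proves a conjecture of Duan, Gao and Ng. The main step is a
many-step form of strict monotonicity: the squared displacement of the moment
matrix over $\tau$ iterations is at most a constant times the objective gain
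over $2\tau$ iterations, uniformly in $\tau$. Finally, we show that the
c-criterion behaves differently. There are smooth models on an interval for
which MA never drops a design point and yet has arbitrarily small limiting
efficiency.
\end{abstract}

\section{Introduction}\label{sec:intro}

In optimal experimental design one is given a design space $\calX$ and, for each
$x\in\calX$, the Fisher information matrix $A(x)$ of an observation at $x$ about
a parameter in $\bbR^d$ (see \cite{Puk}). We write $\bbS^d$, $\bbS^d_+$ and
$\bbS^d_{++}$ for the symmetric, positive semi-definite and positive definite
matrices, with the trace inner product and the Frobenius norm. Here $\calX$ is
any measurable space, and $A:\calX\to\bbS^d_+\setminus\{0\}$ is bounded and
measurable. A \emph{design} is a probability measure $\mu$ on $\calX$. For a
criterion $\phi:\bbS^d_{++}\to\bbR$, the problem is
\begin{equation}\tag{OED}\label{eq:OED}
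f^*:=\sup_\mu\ \{f(\mu):=\phi(M(\mu))\},\qquad M(\mu):=\int A\,d\mu ,
\end{equation}
where $f(\mu):=-\infty$ if the moment matrix $M(\mu)$ is singular. The usual
choices of $\phi$ are
\begin{itemize}[itemsep=0pt]
\item the D-criterion $\ln\det M$;
\item the A-criterion $-\tr M^{-1}$, and its weighted form $-\tr(GM^{-1})$ with
$G\succ0$, which includes the I-criterion;
\item the $p$-th mean criteria $-\tr M^{-p}$ with $p>0$;
\item the c-criterion $-\bc^\top M^{-1}\bc$ with $\bc\ne0$.
\end{itemize}

The multiplicative algorithm (MA) of Silvey, Titterington and Torsney \cite{STT}
is the case $\beta=0$ of Algorithm~\ref{alg:MA}. Shifted updates with $\beta>0$
appear in \cite{DPZ,DGN}, and our arguments cover them at no extra cost.

\begin{algorithm}[t]
\caption{MA for \eqref{eq:OED}}\label{alg:MA}
\textbf{Input:} power $\lambda\in(0,1]$, shift $\beta\in[0,1)$, and a design
$\mu^0$ with $M(\mu^0)\succ0$.\\
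\textbf{For $k=0,1,\dots$:}
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Set $M_k:=M(\mu^k)$ and
$g_k(x):=\beta+(1-\beta)\ip{\nabla\phi(M_k)}{A(x)}/\ip{\nabla\phi(M_k)}{M_k}$.
\item Set $Z_k:=\int g_k^\lambda\,d\mu^k$ and
$d\mu^{k+1}:=Z_k^{-1}g_k^\lambda\,d\mu^k$.
\end{enumerate}
\end{algorithm}

For finite $\calX$, Yu \cite{Yu} proved that MA is monotonic whenever
\[
\psi(M):=-\phi(M^{-1})
\]
is increasing and concave. Under additional strictness conditions he also proved
that $f(\mu^k)\to f^*$, without a rate. Zhao \cite{Zhao}, whose paper is our
starting point, derived the monotonicity from the matrix Cauchy--Schwarz
inequality and gave conditions under which each step is strictly monotonic. He
also showed that for the c-criterion MA can set a weight to zero, and asked how
such ``coordinate dropping'' affects convergence.

Among the criteria above, global rates are known for the D-criterion. The
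$O(\ln(n)/k)$ bounds of Cohen, Cousins, Lee and Yang \cite{CCLY} and of Zhao
\cite{GMG}, where $n=|\calX|$, use the log-convexity of the partial derivatives
of $f$. The A-criterion lacks this property. The recent framework of Chu and Li
\cite{CL} gives last-iterate bounds, but it requires a log-homogeneous objective
that is convex or concave in the logarithms of the weights
\cite[Lemma~2]{CL}. The A-criterion is in general neither, as
$\ln((w_1+w_2)^{-1}+w_3^{-1})$ shows. On continuous design regions, even the
convergence of MA for the A-criterion appears to be open. Duan, Gao and Ng
\cite[Section~2.2]{DGN} conjectured monotonic convergence there for $\lambda=1$
and $\beta=1/d$. Chizat \cite{Chizat} obtained an $O(\ln(k)/k)$ rate over
measures for entropic mirror descent, which multiplies by the exponential of the
gradient and is a different algorithm.

The difference matters. Under MA, the weight of a point records the
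\emph{geometric} mean of its past gradients, whereas concavity gives information
about \emph{arithmetic} means. If $M_k$ wanders slowly along a level set of
$\phi$, the points needed for optimality can therefore lose weight indefinitely.
For finite $\calX$ and strictly concave $\phi$, the fixed points of MA have only
finitely many moment matrices, so the wandering eventually stops. This argument
gives no rate, and it is unavailable for infinite $\calX$.

We work under the following assumptions.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item\label{A1} $\phi$ is $C^2$ on $\bbS^d_{++}$, with $\nabla\phi\succ0$ and a
negative definite Hessian everywhere, and $\phi(M)\to-\infty$ as $M$ tends to a
singular matrix.
\item\label{A2} $\psi$ is concave on $\bbS^d_{++}$.
\item\label{A3} Either $(\lambda,\beta)\ne(1,0)$, or $\psi$ has a negative
definite Hessian everywhere.
\item\label{A4} $A(x)\preceq\kappa I_d$ for all $x$, and
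$M(\mu^0)\succeq\kappa^{-1}I_d$.
\end{enumerate}
Assumptions \ref{A1}--\ref{A3} are second-order versions of the conditions in
\cite[Theorem~2]{Yu} and \cite[Propositions~1 and~2]{Zhao}. They hold for all
$(\lambda,\beta)$ for the D-criterion and the $p$-th mean criteria with $p<1$.
For the weighted A-criteria they hold unless $(\lambda,\beta)=(1,0)$, in which
case MA can cycle \cite[Example~1]{Zhao}. Assumption \ref{A4} only defines the
condition number $\kappa$, which stays bounded when a fixed continuous model is
sampled on finer and finer regular grids.

Our main result (Theorem~\ref{thm:rate}) is that, for every design $\nu$ and
every $k\ge0$,
\begin{equation}\label{eq:main}
f^*-f(\mu^k)\le C\Big(f^*-f(\nu)+\frac{1+\KL(\nu\|\mu^0)}{k+1}\Big),
\end{equation}
where $\KL$ is the Kullback--Leibler divergence and $C$ depends only on
$(\phi,d,\kappa,\lambda,\beta)$. This gives the rate $\ln(n)/k$ on finite design
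spaces, convergence on continuous ones, and the conjecture in \cite{DGN}. The
optimal design need not be unique or nondegenerate. The key to \eqref{eq:main}
is Theorem~\ref{thm:strict}, which rules out wandering by extending the strict
monotonicity in \cite{Zhao} from one step to any number of steps. For the
c-criterion, which violates \ref{A1}, the wandering does occur, and MA can fail
without dropping any point (Theorem~\ref{thm:c}). The constant $C$ produced by
our proof is very large; we discuss this and other open problems in
Section~\ref{sec:discuss}.

\section{Proof of the Convergence Rate of MA}

We assume \ref{A1}--\ref{A4} unless stated otherwise. The letters $c$ and $C$
denote positive constants that depend only on $(\phi,d,\kappa,\lambda,\beta)$ and
may change from line to line. We write $f_t:=f(\mu^t)$ and
$u_\pm:=\max\{\pm u,0\}$.

By \ref{A1}, the set
\[
\calM:=\{M:\ 0\prec M\preceq\kappa I_d,\ \ \phi(M)\ge\phi(\kappa^{-1}I_d)\}
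\]
is a compact convex subset of $\bbS^d_{++}$ that contains $M_0$. For $M\in\calM$
put
\[
\sigma_M:=\frac{1-\beta}{\ip{\nabla\phi(M)}{M}},\qquad
Y_M:=\sigma_M\nabla\phi(M),\qquad g_M(x):=\beta+\ip{Y_M}{A(x)},
\]
and let $Y_t:=Y_{M_t}$. Then $g_t=g_{M_t}$, and every design $\nu$ satisfies
\begin{equation}\label{eq:mean}
\int(g_M-1)\,d\nu=\ip{Y_M}{M(\nu)-M}.
\end{equation}
In particular $\int g_t\,d\mu^t=1$. By compactness, $c\le\sigma_M\le C$ and
$c\|A(x)\|\le g_M(x)\le C$, and $M\mapsto Y_M$ is Lipschitz on $\calM$. Hence for
$M,M'\in\calM$ the function $u:=g_{M'}/g_M-1$ satisfies $c\le1+u\le C$ and
\begin{equation}\label{eq:u}
|u|+|\ln(1+u)|\le C\|Y_{M'}-Y_M\|,\quad
0\le u-\ln(1+u)\le Cu^2,\quad u_+\le C(\ln(1+u))_+ .
\end{equation}
Since $\phi$ is strongly concave on $\calM$, we also have
\begin{equation}\label{eq:conc}
\ip{Y_M}{M'-M}\ge\sigma_M\big(\phi(M')-\phi(M)\big)+c\|M'-M\|^2 .
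\end{equation}

We shall use a classical consequence of Pinsker's inequality (cf.\ \cite{Barron}).

\begin{lemma}\label{lem:KL}
If $K:=\KL(\nu\|\mu)<\infty$ and $H:=\ln(d\nu/d\mu)$, then
\[
\int H_-\,d\nu\le1,\qquad \int H_+\,d\nu\le K+1,\qquad
\int|H|\,d\nu\le K+\sqrt{2K}.
\]
\end{lemma}

\begin{proof}
With $p=d\nu/d\mu$ we have $\int H_-\,d\nu\le\int(1-p)_+\,d\mu$. The right side
is the total variation distance, which is at most $\min\{1,\sqrt{K/2}\}$.
\end{proof}

The next lemma is a quantitative form of \cite[Theorem~1 and
Propositions~1--2]{Zhao}. Its proof follows Zhao's argument and is given in
Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
Let $V_t:=\int(g_t-1)^2\,d\mu^t$. For all $t\ge0$ we have $M_t\in\calM$,
$Z_t\le1$ and
\[
V_t+|\ln Z_t|+\|M_{t+1}-M_t\|^2\le C(f_{t+1}-f_t).
\]
\end{lemma}

\subsection{Strict monotonicity over many iterations}

Lemma~\ref{lem:one} and the Cauchy--Schwarz inequality give
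\begin{equation}\label{eq:naive}
\|M_{j+\tau}-M_j\|^2\le C\tau\,(f_{j+\tau}-f_j).
\end{equation}
The factor $\tau$ leaves room for slow wandering, and our goal is to remove it.

All time intervals below consist of integers. For $I=[j,k]$ and real numbers
$h_t$, let $\rms_I h_t:=(|I|^{-1}\sum_{t\in I}h_t^2)^{1/2}$. For a sequence
$(Y_t)$ in a Euclidean space and a finite interval $J$, define
\[
a_I:=\frac1{|I|}\sum_{t\in I}(Y_t-Y_j),\qquad b_I:=\rms_I\|Y_t-Y_j\|,\qquad
B(J):=\max_{I\subseteq J}b_I .
\]
Displacements are always measured from the left end of $I$. To each iterate of MA
we attach the seminorm
\[
N_j(z):=\frac1{\kappa\sqrt d}\int|\ip{z}{A(x)}|\,d\mu^j(x)\ \le\ \|z\|,
\qquad z\in\bbS^d .
\]
It measures how much a change $z$ of the gradient affects the points used by
$\mu^j$. The next lemma says that, while the objective stalls, these points are
almost unaffected by the average future displacement, but are affected by the
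individual displacements.

\begin{lemma}\label{lem:window}
Let $I=[j,k]$ and $\eta:=f_{k+1}-f_j$. Then
\[
N_j(a_I)\le C(b_I^2+\sqrt\eta)\qquad\text{and}\qquad
b_I\le C\rms_I N_j(Y_t-Y_j)+C\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Let $L:=|I|$, $z_t:=Y_t-Y_j$ and $u_t:=g_t/g_j-1=\ip{z_t}{A}/g_j$, and note that
$\eta\le C$. Consider the design $d\nu:=g_j\,d\mu^j$. We have
$0\le\KL(\nu\|\mu^j)=\int\ln g_j\,d\nu\le V_j\le C\eta$, so Lemma~\ref{lem:KL}
gives $\int|\ln g_j|\,d\nu\le C\sqrt\eta$. The update rule yields
\begin{equation}\label{eq:H}
H:=\ln\frac{d\nu}{d\mu^{k+1}}
=(1-\lambda L)\ln g_j-\lambda\sum_{t\in I}\ln(1+u_t)+\sum_{t\in I}\ln Z_t .
\end{equation}
By \eqref{eq:mean}, \eqref{eq:conc} and \eqref{eq:u},
\[
\int u_t\,d\nu=\ip{Y_t}{M_j-M_t}\ge c\|z_t\|^2-C\eta,\qquad
\int u_t^2\,d\nu\le C\|z_t\|N_j(z_t).
\]
Integrating \eqref{eq:H} and using $\ln(1+u_t)\ge u_t-Cu_t^2$ and $Z_t\le1$, we get
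\begin{equation}\label{eq:K}
0\le K:=\KL(\nu\|\mu^{k+1})\le
L\big(-c\,b_I^2+C\,b_I\rms_I N_j(z_t)+C\eta\big).
\end{equation}
This proves the second assertion.

Inequality \eqref{eq:K} also gives $K\le CL(b_I^2+\eta)$. Since $b_I^2\le CL\eta$
by \eqref{eq:naive}, it follows that $\sqrt K\le CL\sqrt\eta$. Thus
$\int|H|\,d\nu\le CL(b_I^2+\sqrt\eta)$ by Lemma~\ref{lem:KL}. Returning to
\eqref{eq:H}, we obtain
\[
\lambda\int\Big|\sum_{t\in I}u_t\Big|\,d\nu
\le\int|H|\,d\nu+L\int|\ln g_j|\,d\nu+CLb_I^2+\sum_{t\in I}|\ln Z_t|
\le CL(b_I^2+\sqrt\eta).
\]
The left side equals $\lambda L\kappa\sqrt d\,N_j(a_I)$, which proves the first
assertion.
\end{proof}

A smooth path cannot have both properties, since over short intervals its
displacements are almost parallel to their average. However, $(Y_t)$ may oscillate
on many time scales, and we have no control over how $N_j$ varies with $j$. The
following geometric lemma shows that in finite dimension no path can have both
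properties unless it is nearly constant.

\begin{lemma}\label{lem:geom}
For all $m\ge1$ and $\Lambda\ge1$ there is a number $C(m,\Lambda)$ with the
following property. Let $W$ be a finite interval and $\epsilon>0$. For $t\in W$,
let $Y_t\in\bbR^m$ and let $N_t\le\|\cdot\|$ be a seminorm on $\bbR^m$. Suppose
that consecutive points $Y_t$ are at distance at most $\epsilon$, and that every
$I=[j,k]\subseteq W$ satisfies
\begin{align}
N_j(a_I)&\le\epsilon,\label{eq:G1}\\
b_I&\le\Lambda\rms_I N_j(Y_t-Y_j)+\epsilon.\label{eq:G2}
\end{align}
Then $B(W)\le C(m,\Lambda)\,\epsilon$.
\end{lemma}

\begin{proof}
By scaling, let $\epsilon=1$. Define
\[
\alpha:=\frac1{22\Lambda},\qquad \theta_0:=\frac1{2\Lambda},\quad C_0:=2,\qquad
\theta_r:=\frac{\alpha\theta_{r-1}}8,\quad C_r:=\frac{16C_{r-1}}{\theta_r}.
\]
We prove the following statement by induction on $r$. The case $r=m$ is the lemma.
\begin{quote}
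If $J\subseteq W$ is an interval and $U$ is a subspace of codimension $r$ such that
$N_t(v)\le\theta_r\|v\|$ for all $t\in J$ and $v\in U$, then $B(J)\le C_r$.
\end{quote}
For $r=0$, \eqref{eq:G2} gives $b_I\le b_I/2+1$. Now let $r\ge1$ and suppose that
$B:=B(J)>C_r$. Choose $I=[j,k]\subseteq J$ with $b_I=B$. Put $L:=|I|$,
$\rho:=4C_{r-1}$ and $h_t:=N_j(Y_t-Y_j)$. Then $L\ge B\ge4$ and
$\theta_rB>4\rho\ge8$.

\emph{Step 1: discarding the last quarter.} Let $I'$ consist of the first
$\lceil3L/4\rceil$ points of $I$. Every $s\in I'$ has $k-s+1\ge L/4$. At least
$L/8$ points $s\in I'$ have $k-s+1\le L/2$, so one of them satisfies
$\|Y_s-Y_j\|\le3b_{I'}$. Splitting $I$ at this point and using $b_{[s,k]}\le B$, we
get $B\le b_{I'}+2^{-1/2}(B+3b_{I'})$. Hence
\begin{equation}\label{eq:eleven}
B\le11\,b_{I'}.
\end{equation}

\emph{Step 2: far blocks shrink.} Partition $I'$ into consecutive blocks
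$J_0,J_1,\dots$ with left ends $s_0=j,s_1,\dots$, where $s_{i+1}$ is the first
$t>s_i$ in $I'$ with $\|Y_t-Y_{s_i}\|>\rho$. Thus
$\rho<\|Y_{s_{i+1}}-Y_{s_i}\|\le2\rho$. Call $J_i$ \emph{far} if
$h_{s_i}>\alpha B$; the block $J_0$ is not far. We claim that
\begin{equation}\label{eq:shrink}
|J_{i+1}|\le|J_i|/8\quad\text{if $J_i$ is far and is not the last block.}
\end{equation}
Let $s:=s_i$ and $v:=a_{[s,k]}$, so that $\|v\|\le B$. The identity
\[
(k-s+1)(v+Y_s-Y_j)=La_I-(s-j)a_{[j,s-1]}
\]
and \eqref{eq:G1} give $N_j(v+Y_s-Y_j)\le8$, and so $N_j(v)\ge\alpha B-8$. On the
other hand, $\|Y_t-Y_s\|\le3\rho$ for all $t\in J_i\cup J_{i+1}$. For such $t$, the
identity
\[
(k-s+1)v=\sum_{l=s}^{t-1}(Y_l-Y_s)+(k-t+1)\big(Y_t-Y_s+a_{[t,k]}\big)
\]
and \eqref{eq:G1} give $N_t(v)\le3\rho+1\le4\rho$. Let $v'$ be the component of $v$
orthogonal to $U$. Since $v-v'\in U$ and $\|v-v'\|\le B$,
\[
\|v'\|\ge N_j(v')\ge\alpha B-8-\theta_rB\ge\frac{\alpha B}2,\qquad
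N_t(v')\le4\rho+\theta_rB\le2\theta_rB\le\frac{\theta_{r-1}}2\|v'\| .
\]
Therefore $U\oplus\bbR v'$ has codimension $r-1$, and $N_t\le\theta_{r-1}\|\cdot\|$
on it for all $t\in J_i\cup J_{i+1}$. By induction, $B(J_i\cup J_{i+1})\le\rho/4$.
In particular $\rms_{J_{i+1}}\|Y_t-Y_s\|\ge\rho-b_{J_{i+1}}\ge3\rho/4$, while
$b_{J_i\cup J_{i+1}}\le\rho/4$. Hence $9|J_{i+1}|\le|J_i|+|J_{i+1}|$, which is
\eqref{eq:shrink}.

\emph{Step 3: summation.} On a block that is not far, $h_t\le\alpha B+\rho$. Let
$J_{i+1},J_{i+2},\dots$ be a maximal run of far blocks. On its $l$-th block we have
$h_t\le\alpha B+3l\rho$, and $|J_{i+l}|\le8^{1-l}|J_{i+1}|$ by \eqref{eq:shrink}.
The sum of $(h_t-\alpha B)_+^2$ over the run is thus at most
\[
9\rho^2|J_{i+1}|\sum_{l\ge1}l^28^{1-l}\le16\rho^2|J_{i+1}| .
\]
It follows that $\rms_{I'}h_t\le\alpha B+4\rho$. Now \eqref{eq:eleven} and
\eqref{eq:G2} give $B\le B/2+44\Lambda\rho+11$. This contradicts
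$B>C_r\ge704\Lambda\rho$.
\end{proof}

\begin{theorem}[Many-step strict monotonicity]\label{thm:strict}
For all $j\ge0$ and $\tau\ge1$,
\[
\max_{j\le t\le j+\tau}\|M_t-M_j\|^2\le C\,(f_{j+2\tau}-f_j).
\]
\end{theorem}

\begin{proof}
The right side is nondecreasing in $\tau$, so it suffices to treat $t=j+\tau$. Let
$k:=j+2\tau-1$ and $\eta:=f_{k+1}-f_j$. By \eqref{eq:naive} we may assume that
$\eta>0$. For $s\in[j,k]$ put $B_s:=B([s,k])$. By Lemmas~\ref{lem:one}
and~\ref{lem:window}, Lemma~\ref{lem:geom} applies on $[s,k]$ with $m=d(d+1)/2$,
$\Lambda=C$ and $\epsilon=C(B_s^2+\sqrt\eta)$. Moreover,
$b_{[s,l]}\le b_{[s+1,l]}+\|Y_{s+1}-Y_s\|$ for $l>s$. So for some constant $\bar C$
and all $j\le s<k$,
\[
B_s\le\bar C(B_s^2+\sqrt\eta),\qquad B_s\le B_{s+1}+\bar C\sqrt\eta,\qquad B_k=0 .
\]
If $9\bar C^2\sqrt\eta>1$, the theorem holds because $\calM$ is bounded. Otherwise,
$B_{s+1}\le2\bar C\sqrt\eta$ implies $B_s\le3\bar C\sqrt\eta$, hence
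$B_s^2\le\sqrt\eta$, and hence $B_s\le2\bar C\sqrt\eta$. By downward induction,
$B_j\le2\bar C\sqrt\eta$. Taking the root mean square of
$\|Y_t-Y_j\|\le\|Y_l-Y_j\|+\|Y_l-Y_t\|$ over $l\in[t,k]$, we get
\[
\|Y_t-Y_j\|\le\sqrt2\,b_{[j,k]}+b_{[t,k]}\le C\sqrt\eta .
\]
Finally, adding \eqref{eq:conc} for the pairs $(M_j,M_t)$ and $(M_t,M_j)$ gives
\[
c\|M_t-M_j\|^2\le\ip{Y_j-Y_t}{M_t-M_j}+C\eta\le C\sqrt\eta\,\|M_t-M_j\|+C\eta .
\qedhere
\]
\end{proof}

\subsection{The convergence rate}

We now follow the divergence from a fixed design to the iterates, as in the
classical analysis of alternating minimization \cite{CT}. For MA this divergence
need not decrease. Theorem~\ref{thm:strict} will show that it can fail to decrease
only shortly before the objective gap shrinks by a constant factor.

\begin{theorem}[Convergence rate of MA]\label{thm:rate}
Under \ref{A1}--\ref{A4}, there is a constant $C=C(\phi,d,\kappa,\lambda,\beta)$
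such that \eqref{eq:main} holds for every design $\nu$ and every $k\ge0$.
\end{theorem}

\begin{proof}
Write $\Delta_t:=f^*-f_t\le C$ and $\varepsilon:=f^*-f(\nu)$. Let $M_*\in\calM$
maximize $\phi$ over the positive definite matrices in the closure of the set of
moment matrices, and let $g_*:=g_{M_*}$. Then $\phi(M_*)=f^*$, and first-order
optimality in the direction $A(x)-M_*$ gives $g_*(x)\le1$ for all $x$. By
\eqref{eq:mean} and \eqref{eq:conc}, every design $\mu$ with $M(\mu)\in\calM$
satisfies
\begin{equation}\label{eq:growth}
\int(1-g_*)\,d\mu+\|M(\mu)-M_*\|^2\le C\,(f^*-f(\mu)).
\end{equation}
The theorem is trivial if $\KL(\nu\|\mu^0)=\infty$ or
$\varepsilon\ge\min\{\Delta_0,c\}$. We may therefore assume that
$\KL(\nu\|\mu^0)<\infty$, $M(\nu)\in\calM$ and $\gamma:=\int g_*\,d\nu\ge1/2$.

\emph{Step 1: the potential.} Let $d\tilde\nu:=\gamma^{-1}g_*\,d\nu$ and
$E_t:=1+\KL(\tilde\nu\|\mu^t)$. Since $\tilde\nu\le2\nu$, Lemma~\ref{lem:KL} gives
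$E_0\le C(1+\KL(\nu\|\mu^0))$. Put $u_t:=g_t/g_*-1$. We have
\begin{equation}\label{eq:three}
\int|\ln g_*|\,d\tilde\nu\le C\varepsilon,\qquad |u_t|\le C\sqrt{\Delta_t},\qquad
\int u_t\,d\tilde\nu\ge\frac1\gamma\int(g_t-1)\,d\nu\ge c\Delta_t-C\varepsilon .
\end{equation}
The first bound follows from $g_*\ln(1/g_*)\le1-g_*$ and \eqref{eq:growth}, the
second from \eqref{eq:u} and \eqref{eq:growth}, and the third from \eqref{eq:mean}
and \eqref{eq:conc}. Consequently every $E_t$ is finite, and
\begin{equation}\label{eq:drift}
E_{t+1}-E_t=\ln Z_t-\lambda\int\ln g_t\,d\tilde\nu
\le-c\Delta_t+C\varepsilon+C\sqrt{\Delta_t}\int|u_t|\,d\tilde\nu .
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
E_{t+1}-E_t\le C(\Delta_t+\varepsilon).
\end{equation}

\emph{Step 2: looking ahead.} Fix $\tau\ge1$ and let
$S:=\ln(d\mu^{t+\tau}/d\mu^t)$. Since
$S=\ln(d\tilde\nu/d\mu^t)-\ln(d\tilde\nu/d\mu^{t+\tau})$ holds
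$\tilde\nu$-almost everywhere, Lemma~\ref{lem:KL} gives
$\int S_+\,d\tilde\nu\le E_t+1\le2E_t$. On the other hand, by
Theorem~\ref{thm:strict} and \eqref{eq:u},
\[
S\ge\lambda\sum_{s=t}^{t+\tau-1}\ln g_s
\ge\lambda\tau\Big(\ln(1+u_t)+\ln g_*-C\sqrt{\Delta_t-\Delta_{t+2\tau}}\Big).
\]
Using \eqref{eq:u} and \eqref{eq:three}, we conclude that
\[
\int|u_t|\,d\tilde\nu=2\int(u_t)_+\,d\tilde\nu-\int u_t\,d\tilde\nu
\le C\Big(\frac{E_t}\tau+\varepsilon+\sqrt{\Delta_t-\Delta_{t+2\tau}}\Big).
\]
Substituting into \eqref{eq:drift} gives constants $\hat c>0$ and
$\delta\in(0,1/2]$ such that, for all $t\ge0$ and $\tau\ge1$,
\begin{equation}\label{eq:key}
E_{t+1}-E_t\le-4\hat c\,\Delta_t+\frac{\hat c}{\delta}
\Big(\varepsilon+\frac{\sqrt{\Delta_t}\,E_t}{\tau}
+\sqrt{\Delta_t(\Delta_t-\Delta_{t+2\tau})}\Big).
\end{equation}

\emph{Step 3: summation.} Let $T\le\infty$ be the first $t$ with
$\delta\Delta_t\le\varepsilon$, and let $P_t:=E_t+\hat c\sum_{s<t}\Delta_s$.
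Starting at $t=0$, and as long as $t<T$, put
$\tau:=\lceil E_t/(\delta\sqrt{\Delta_t})\rceil\le CE_t/\sqrt{\Delta_t}$ and advance
$t$ as follows.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\Delta_{t+2\tau}\ge(1-\delta^2)\Delta_t$, advance to $t+1$. Each of the
three terms in parentheses in \eqref{eq:key} is at most $\delta\Delta_t$, so
$P_{t+1}\le P_t$.
\item Otherwise, advance to $t+2\tau$. By \eqref{eq:crude} and monotonicity,
$P_{t+2\tau}\le P_t+C\tau\Delta_t\le(1+C\sqrt{\Delta_t})P_t$.
\end{enumerate}
After $i$ moves of type (b), the gap is at most $(1-\delta^2)^i\Delta_0$. So at
every time visited,
\[
P_t\le P_0\exp\Big(C\sqrt{\Delta_0}\sum_{i\ge0}(1-\delta^2)^{i/2}\Big)\le CE_0 .
\]
The visited times either reach or pass $T$, or tend to infinity. Hence
$\sum_{s<T}\Delta_s\le CE_0$. For $k<T$ this gives $(k+1)\Delta_k\le CE_0$, and for
$k\ge T$ we have $\Delta_k\le\varepsilon/\delta$.
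\end{proof}

\begin{corollary}[Finite design spaces]\label{cor:finite}
If $|\calX|=n\ge2$ and $\mu^0$ is uniform, then
\[
f^*-f(\mu^k)\le\frac{C\ln n}{k+1}\qquad\text{for all }k\ge0 .
\]
\end{corollary}

\begin{proof}
Take $\nu$ optimal in \eqref{eq:main}, and use $\KL(\nu\|\mu^0)\le\ln n$.
\end{proof}

On a continuous region, optimal designs typically have infinite divergence from
$\mu^0$. As in \cite{Chizat}, we compare with smoothed designs instead.

\begin{corollary}[Continuous design spaces]\label{cor:cont}
Let $\calX$ be a compact metric space, let $A$ be continuous, and let $\mu^0$ give
positive mass to every open ball. Then $f(\mu^k)\uparrow f^*$, $M_k\to M_*$ and
$\max_xg_k(x)\to1$. Suppose in addition that $A$ is Lipschitz, and that for some
$c',q>0$ every ball of radius $r\le1$ has $\mu^0$-mass at least $c'r^q$. Then
$f^*-f(\mu^k)=O(\ln(k)/k)$.
\end{corollary}

\begin{proof}
The convex hull of $A(\calX)$ is compact, so $M_*$ is a finite convex combination
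$\sum_iw_iA(x_i)$. Let $\nu_r$ be the mixture, with weights $w_i$, of $\mu^0$
conditioned on the balls of radius $r$ about the points $x_i$. Then $d\nu_r/d\mu^0$
is bounded, and $f(\nu_r)\to f^*$ as $r\to0$. So $f(\mu^k)\to f^*$ by
\eqref{eq:main}. By \eqref{eq:growth}, $M_k\to M_*$. Hence $g_k\to g_*\le1$
uniformly, while $\int g_k\,d\mu^k=1$. Under the additional hypotheses,
$f^*-f(\nu_r)=O(r)$ and $\KL(\nu_r\|\mu^0)\le\ln(1/(c'r^q))$. Take $r=1/k$.
\end{proof}

\begin{remark}
For the A-criterion with $\lambda=1$ and $\beta=1/d$, $d\ge2$,
Algorithm~\ref{alg:MA} is the iteration in \cite[Section~2.2]{DGN}.
Corollary~\ref{cor:cont} therefore proves the monotonic convergence conjectured
there. Points with $A(x)=0$ may be allowed when $\beta>0$, since we excluded them
only to ensure that $g_M>0$.
\end{remark}

\begin{remark}
Assumptions \ref{A2} and \ref{A3} are used only to prove that
$V_t\le C(f_{t+1}-f_t)$. Thus Theorems~\ref{thm:strict} and~\ref{thm:rate} hold
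under \ref{A1} and \ref{A4} along any run on which this inequality holds, with
constants that also depend on the constant in it.
\end{remark}

\subsection{Illustrating Examples}

\begin{example}[Sharpness of Corollary~\ref{cor:finite}]
Let $\phi$ satisfy \ref{A1}, and let $\beta=0$, $n\ge3$ and
$k\ge\ln(n-1)/\lambda$. Put $s:=\ln(n-1)/(\lambda k)\le1$, $A(x_1):=I_d$ and
$A(x_i):=e^{-s}I_d$ for $2\le i\le n$. With $\mu^0$ uniform, \ref{A4} holds for
$\kappa=e$. Each iteration multiplies the odds of $x_1$ by $e^{\lambda s}$, so
$\mu^k(\{x_1\})=1/2$ and
\[
f^*-f(\mu^k)=\phi(I_d)-\phi\big(\tfrac12(1+e^{-s})I_d\big)\ge c\,\frac{\ln n}{k}.
\]
\end{example}

Our second example concerns the c-criterion. Here $\psi$ is linear, so the criterion
belongs to Yu's class, but \ref{A1} fails. The difficulty exhibited in
\cite[Example~2]{Zhao} is caused by a vanishing partial derivative. On a continuous
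region there is a second obstruction, which is present even when all derivatives are
positive.

\begin{theorem}[Failure without coordinate dropping]\label{thm:c}
Let $d=2$, $\bc=(1,0)^\top$, $\beta=0$, $\lambda\in(0,1]$ and $\Gamma\ge2$. There is
a $C^\infty$ map $A:[-1,1]\to\bbS^2_+\setminus\{0\}$ such that MA for the
c-criterion, started from the uniform distribution, has $M_k\succ0$ and $g_k(x)>0$
for all $k$ and $x$, and yet
\[
\liminf_{k\to\infty}\ \bc^\top M_k^{-1}\bc\ \ge\ 1,\qquad
\inf_{\mu:\,M(\mu)\succ0}\bc^\top M(\mu)^{-1}\bc\ <\ 1/\Gamma .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:c}.
\end{proof}

In this example the gradient oscillates periodically in $\ln k$. Each endpoint of
the interval has a very large derivative in one phase and a very small one in the
other. The geometric mean is small, so both endpoints lose their weight. This is the
behavior that Theorem~\ref{thm:strict} excludes under \ref{A1}.

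\section{Discussions and Open Problems}\label{sec:discuss}

For the D-criterion, the constant in the $\ln(n)/k$ rate does not depend on
$\kappa$ \cite{GMG,CL}. In contrast, the constant in \eqref{eq:main} must depend on
$\kappa$ for the A-criterion, already when $d=2$, $\beta=0$ and $\lambda<1$. To see
this, replace $A(x)$ in Theorem~\ref{thm:c} by $DA(x)D$, where
$D=\operatorname{diag}(1,r)$. In terms of the original moment matrix, the A-criterion
becomes $-(M^{-1})_{11}-r^{-2}(M^{-1})_{22}$. As $r\to\infty$, the optimal value and
each fixed iterate converge to those of the c-criterion. If $C$ were independent of
$\kappa$, then \eqref{eq:main} would pass to the limit. The smoothing argument of
Corollary~\ref{cor:cont} would then give $f(\mu^k)\to f^*$ for the c-criterion,
contradicting Theorem~\ref{thm:c}.

Our results determine the dependence on $n$ and $k$, but they do not give a practical
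iteration count. Lemma~\ref{lem:geom} yields $C(m,\Lambda)=(2\Lambda)^{O(m^2)}$, and
Step~3 in the proof of Theorem~\ref{thm:rate} exponentiates a power of this number.
We leave the following questions open.
\begin{itemize}[itemsep=0pt]
\item (Constants) What is the true dependence on $d$ and $\kappa$? Does
Theorem~\ref{thm:strict} have a dimension-free form?
\item (Smoothness) Does the convergence in Corollary~\ref{cor:cont} persist if
$\phi$ is only $C^1$ and strictly concave, as in \cite[Theorem~2]{Yu}?
\item (The c-criterion) The model in Theorem~\ref{thm:c} is not analytic, and its
information matrices have rank two for $x\ne0$. Can the same failure occur for an
analytic model, or for polynomial regression?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

Assume inductively that $M:=M_t\in\calM$, drop the index $t$, and write
$M^+:=M_{t+1}$ and $p:=g^\lambda/Z$. Since $0<g\le C$ and $\int g\,d\mu=1$, we have
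$c\le Z\le1$, $0<p\le C$ and $M^+\succ0$. Also
\[
1-Z=\int\big(1+\lambda(g-1)-g^\lambda\big)\,d\mu .
\]
The integrand is at most $C(g-1)^2$, and it is at least $c(g-1)^2$ if $\lambda<1$.
Hence $|\ln Z|\le CV$ and $\|M^+-M\|^2\le C\int(p-1)^2\,d\mu\le CV$. It remains to
prove that $M^+\in\calM$ and $V\le C(f_{t+1}-f_t)$.

The matrix $\widetilde M:=\int p^{-1}A\,d\mu$ is finite because $\|A\|\le Cg$. With
$F:=M(M^+)^{-1}$, the matrix Cauchy--Schwarz inequality used in \cite{Zhao} reads
\[
\Xi:=\widetilde M-M(M^+)^{-1}M
=\int p^{-1}(I_d-pF)A(I_d-pF)^\top\,d\mu\succeq0 .
\]
By \ref{A2}, the quantity
$R:=\psi(M^{-1})+\ip{\nabla\psi(M^{-1})}{(M^+)^{-1}-M^{-1}}-\psi((M^+)^{-1})$ is
nonnegative. Since $\nabla\psi(M^{-1})=M\nabla\phi(M)M$,
\begin{equation}\label{eq:id}
\sigma_M(f_{t+1}-f_t)=\ip{Y}{M-\widetilde M}+\ip Y\Xi+\sigma_MR .
\end{equation}
Using $\int g^{1-\lambda}\,d\mu\le1$ and $\int p\,d\mu=1$, we find
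\begin{equation}\label{eq:first}
\ip{Y}{M-\widetilde M}=\int(1-p^{-1})(g-\beta)\,d\mu
\ge1-Z+\beta\int\frac{(p-1)^2}{p}\,d\mu\ge0 .
\end{equation}
So all three terms on the right of \eqref{eq:id} are nonnegative. Thus
$f_{t+1}\ge f_t$ and $M^+\in\calM$.

If $\lambda<1$, or if $\lambda=1$ and $\beta>0$, the lower bound in \eqref{eq:first}
is at least $cV$, and we are done. If $(\lambda,\beta)=(1,0)$, then \ref{A3} and the
compactness of $\calM$ give $R\ge c\|M^+-M\|^2$. In this case $p=g=\ip YA$, and
\[
V=\ip{Y}{M^++\widetilde M-2M}
=\ip Y\Xi+\ip{Y}{(M^+-M)(M^+)^{-1}(M^+-M)}\le C(f_{t+1}-f_t).\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:c}}\label{app:c}

\emph{The iteration.} For functions $s>0$, $h\ge0$ and $|\zeta|\le1$, with $h>0$ away
from $0$, define $A(x)\in\bbS_+^2$ by
\[
(1,z)A(x)(1,z)^\top=Q(x,z):=s(x)+h(x)(z-\zeta(x))^2\qquad(z\in\bbR).
\]
Since $\det A=sh$, we have $A(x)\succ0$ for $x\ne0$. If $M=M(\mu)\succ0$, then
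\begin{equation}\label{eq:schur}
(\bc^\top M^{-1}\bc)^{-1}=\min_z\int Q(x,z)\,d\mu(x),
\end{equation}
and $M^{-1}\bc$ is a positive multiple of $(1,z)^\top$ for the minimizing $z$.
Therefore $g_k$ is a positive multiple of $Q(\cdot,z_k)>0$, and $\mu^k$ has a density
proportional to $W_k$, where
\[
W_k(x):=\prod_{t<k}Q(x,z_t)^\lambda,\qquad
z_k=\frac{\int\zeta hW_k\,dx}{\int hW_k\,dx}\in[-1,1].
\]
In particular $M_k\succ0$ for all $k$.

\emph{The model.} Fix a smooth $1$-periodic function $\omega:\bbR\to[-1,1]$ that
equals $1$ on some open interval and $-1$ on another. Put
$\omega_t:=\omega(\ln(\lambda t))$ for $t\ge1$. There is $\pi_0>0$ such that, for all
large $k$, each of the values $\pm1$ is taken by $\omega_t$ for at least $\pi_0k$
integers $t\in[e^{-2}k,k)$. Choose $\delta\in(0,1/2)$ with
$5\Gamma(2\Gamma\delta^2)^{\pi_0}\le1/2$. For $|x|\le1/3$ set
\[
s(x):=e^{-x^2},\qquad h_0(x):=e^{-1/x^2},\qquad \zeta(x):=\omega(-4\ln|x|),
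\]
with $h_0(0)=\zeta(0)=0$. For $0<|x|\le1/3$ we have
\begin{equation}\label{eq:Q}
s+4h_0\le\exp\big(-x^2+5e^{-1/x^2}\big)<e^{-x^2/2}.
\end{equation}
Extend the three functions smoothly to $1/3\le|x|\le1$, keeping $s,h_0>0$,
$|\zeta|\le1$ and $s+4h_0\le e^{-1/18}$ there, in such a way that $s=\delta^2$ and
$\zeta=\sgn x$ for $|x|\ge2/3$. Let $\xi\in(0,1/3)$ be a number to be fixed below.
Choose a smooth $h$ with $h_0\le h\le\Gamma$, $h=h_0$ on $|x|\le1-\xi$, and
$h(\pm1)=\Gamma$. The functions $h$, $h\zeta$ and $h\zeta^2$ are smooth and flat at
$0$, so $A$ is $C^\infty$.

\emph{The inner region $|x|\le1-\xi$.} The estimates in this paragraph hold uniformly
in $\xi$ and in the sequence $(z_t)\subseteq[-1,1]$. Write $\ell:=\lambda k$ and
$|x|=\ell^{-1/4}v$, and let $k\to\infty$. Since $s\le Q\le s+4h_0$, \eqref{eq:Q} gives
\[
hW_k=(1+o(1))\exp\big(-\sqrt\ell\,(v^2+v^{-2})\big)\ \ \text{for }0<v\le3,\qquad
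hW_k\le e^{-4\sqrt\ell}\ \ \text{for }v\ge3 .
\]
The function $v^2+v^{-2}$ attains its minimum value $2$ only at $v=1$. So the measure
$hW_k\,dx$ on the inner region has mass $\exp(-(2+o(1))\sqrt\ell)$ and concentrates
at $v=1$, where $\zeta=\omega(\ln\ell-4\ln v)$ is close to $\omega_k$. Hence there is
$k_0$, independent of $\xi$, such that for $k\ge k_0$ this measure has mass at least
$e^{-3\sqrt k}$, and the mean of $\zeta$ under it is within $\delta/2$ of $\omega_k$.

\emph{The outer region $|x|>1-\xi$.} We show by induction that
$|z_k-\omega_k|\le\delta$ for all $k\ge k_0$. Suppose this holds for $k_0\le t<k$.
In the outer region we always have $Q(x,z_t)\le5\Gamma$, and
$Q(x,z_t)\le2\Gamma\delta^2$ whenever $k_0\le t<k$ and $\omega_t=\sgn x$. By the
choice of $\delta$,
\begin{equation}\label{eq:outer}
W_k(x)\le C'2^{-\lambda k}\qquad(|x|>1-\xi),
\end{equation}
where $C'$ accounts for finitely many small $k$ and does not depend on $k$ or $\xi$.
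Fix $\xi$ so small that $2\xi\Gamma C'2^{-\lambda k}\le(\delta/4)e^{-3\sqrt k}$ for
all $k$. Then the outer region carries at most a fraction $\delta/4$ of the measure
$hW_k\,dx$. Hence $|z_k-\omega_k|\le\delta/2+2\cdot\delta/4=\delta$, which completes
the induction.

\emph{Conclusion.} By \eqref{eq:Q}, the bound $s+4h_0\le e^{-1/18}$ and
\eqref{eq:outer}, $W_k$ is exponentially small in $k$ outside any neighborhood of
$0$. Near $0$ we have $W_k\ge e^{-\lambda kx^2}$. So $\mu^k$ converges weakly to the
point mass at $0$, and \eqref{eq:schur} gives
$\limsup_k(\bc^\top M_k^{-1}\bc)^{-1}\le Q(0,0)=1$. For the design with mass $1/2$ at
each of $\pm1$, the right side of \eqref{eq:schur} equals $\delta^2+\Gamma>\Gamma$.
\hfill$\square$

\end{document}
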